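# Time- versus level-triggered consensus of single integrators under flooding with link delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In a delay-free network of single integrators with Brownian noise, level-triggered consensus is known to be slightly worse than periodic triggering once the network is large. We carry out this comparison for constant, symmetric link delays, with events spread by flooding with sequence numbers. We show that the event times form a first-passage percolation, and we determine the triggering rate up to universal constants for every connected graph and all such delays. The rate depends on an effective network size that combines topology, delays and threshold. We then consider two control inputs that have the same cost without delays. If the agents reset to the origin, level triggering wins when the effective size is at most two and loses when it exceeds a universal constant. For uniform delays and large networks, the change occurs at a delay of order $\Delta^2\ln(d+1)$, where $\Delta$ is the threshold and $d$ the maximum degree. If the agents reset to the broadcast state, level triggering can lose by an unbounded factor. For any positive uniform delay, the cost ratio grows at least linearly in the triggering rate as $\Delta\to0$, and it diverges with the size of vertex-transitive graphs of bounded degree. For two delay-free clusters joined by a line of delayed links, it grows at least linearly in the number of agents.

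## 1. Introduction

Event-triggered control (ETC) is usually motivated by the expectation that it performs better than time-triggered control (TTC) at the same average communication rate. For a single integrator with Brownian noise, level triggering indeed reduces the quadratic cost by a factor of three [1]. Losses and delays on a shared medium can remove this advantage [2,3]. For multi-agent systems (MAS), the survey [4] identified such performance comparisons as an open problem.

Meister, Aurzada, Lifshits and Allgöwer [5] gave a comparison for a consensus problem in which every local event resets the whole network. They proved that TTC beats level triggering beyond a critical number of agents, and that the cost ratio tends to one. Later works design consistent rules on complete graphs [6] and examine the information available to the local controllers [7].

The analysis in [5] assumes that an event reaches all agents instantly. The closed loop then renews at each event, and neither the topology nor the choice of consensus point affects the cost ratio. Delays on complete graphs are treated in [8], but the triggering instants are still announced to everybody without delay, so the inter-event times remain independent and identically distributed. The role of the topology under non-zero delays is posed as an open problem in [5]. The obstacle is that an agent may trigger before it learns of another agent's event. Several floods then compete, and the renewal structure is lost.

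In this work, we address this problem for flooding with sequence numbers, a standard way of discarding duplicate packets [9]. Without delays, the protocol reduces to that of [5]. We define an effective network size $e^h$ from the number of agents that can be reached within a given time. It equals the number of agents $N$ in the delay-free case. For level triggering with a common threshold $\Delta$, our contributions are as follows.

- **Triggering rate.** On every connected graph and for all constant symmetric delays, the mean inter-event time is $\Delta^2/(1+h)$ up to universal constants (Theorem 2).
- **Reset to the origin.** ETC beats TTC if $e^h\le2$ and loses if $e^h$ exceeds a universal constant (Theorem 3). This contains the main theorem of [5]. For a uniform delay and large $N$, the delay at which the ranking changes is determined, up to universal constants, by $\Delta$ and the maximum degree alone (Corollary 1).
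- **Reset to the broadcast state.** The vanishing relative loss found in [5] becomes unbounded. For every positive uniform delay, the ETC cost on a fixed graph diverges as communication becomes more frequent, while the TTC cost stays bounded (Theorem 4). At fixed threshold and bounded degree, the worst-edge cost grows at least logarithmically in the diameter. So does the cost ratio on vertex-transitive graphs (Theorem 5). On certain trees with delay-free and delayed links, the ratio is at least of order $N$ (Theorem 6).

Some of our tools come from other fields. Random min-plus recursions and exponential moment bounds for their growth rates are classical [10], and related front models appear in [11,12]. Expressing mean-square differences through genealogies is familiar from population genetics [13]. The dyadic count in Theorem 5 resembles arguments for online Steiner trees [14]. From [5] we take the idea that the variance of the inter-event times can outweigh the benefit of triggering. Since no limit law is available here, we prove a variance bound that holds for every configuration of the network.

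Section 2 collects notation and Section 3 describes the problem. The results are derived in Section 4 and evaluated for specific topologies in Section 5. Section 6 concludes, and the appendix contains the remaining proofs.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, Laplacian $L$, neighbor sets $\mathcal N_i$, degrees $d_i$ and maximum degree $d$. As in [5], $|\mathcal E|$ is twice the number of undirected edges. We write $A\triangle B$ for the symmetric difference and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive universal constants whose values may change.

Let $\xi$ be the exit time of a standard Brownian motion $W$ from $(-1,1)$, and let $F(s)=\mathbb P(\xi\le s)$. It is standard that $\xi$ has a density, that $\mathbb P(\xi>s)\le e^{-cs}$ for $s\ge1$, and that

$$\mathbb E[\xi]=1,\qquad \mathbb E[\xi^2]=\tfrac53,\qquad \mathbb E[e^{-\theta\xi}]=1/\cosh\sqrt{2\theta}.$$

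The reflection principle gives

$$c\sqrt s\,e^{-1/(2s)}\le F(s)\le 2\sqrt s\,e^{-1/(2s)},\qquad 0<s\le1. \tag{1}$$

Let $\beta_n$ and $\nu_n$ be the mean and variance of the minimum of $n$ independent copies of $\xi$. By [5, Lemma 5 and Eq. (9)], there is a constant $\kappa$ such that

$$\beta_n=\frac1{2\ln n}+\frac{\ln\ln n+\kappa+o(1)}{4(\ln n)^2},\qquad \nu_n\sim\frac{\pi^2}{24(\ln n)^4}. \tag{2}$$

A Brownian motion needs at least $m$ successive unit displacements to leave $(-m,m)$. Hence a sum of $m$ independent copies of $\xi$ is stochastically dominated by $m^2\xi$. For $n\ge2$ independent such sums $S_1,\dots,S_n$, we obtain, with a universal $C_0$,

$$\mathbb E[\min_j S_j]\le m^2\beta_n\le C_0m^2/\ln n. \tag{3}$$

## 3. Problem formulation

### 3.1. Setup

We use the dynamics and the cost of [5]. The agents obey

$$\mathrm dx_i=u_i\,\mathrm dt+\mathrm dv_i,\qquad x_i(0)=0,$$

with independent standard Brownian motions $v_i$ and impulsive inputs $u_i$. States are taken to be right-continuous. Performance is measured by

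$$J=\limsup_{M\to\infty}\frac1M\int_0^M\mathbb E[x(t)^\top Lx(t)]\,\mathrm dt. \tag{4}$$

The edge cost $J_{ij}$ is defined in the same way, with $(x_i-x_j)^2$ in place of $x^\top Lx$.

A packet needs the constant time $\tau_{ij}=\tau_{ji}\ge0$ to cross the link $(i,j)$. Let $\tau(i,j)$ be the smallest total delay of a path from $i$ to $j$. We speak of a *uniform delay* $\tau$ if $\tau_{ij}=\tau$ on all links.

### 3.2. Flooding protocol and control inputs

Agent $i$ keeps a counter $n_i(t)$, initially zero. It increments the counter when it triggers, or when it receives a packet whose number exceeds its counter. All other packets are discarded. At the time $t_k^i$ at which its counter becomes $k$, the agent resets its state and sends a packet with number $k$ to its neighbors. Links preserve the order of packets, so no number is skipped. We set $t_0^i=0$.

No input is applied between resets. We consider two kinds of reset.

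- **(O) Reset to the origin.** The agent jumps to $0$.
- **(S) Reset to the broadcast state.** A triggering agent keeps its state and writes it into the packet. An agent that accepts the packet jumps to this value and forwards it.

Without delays, these are Examples 3 and 2 of [5, Section 3.2]. Both are shown there to be optimal inputs.

Under **TTC**, one leader $o$ triggers at the times $T,2T,\dots$, and nobody else triggers. This requires no clock synchronization. Under **ETC**, agent $i$ triggers when

$$|x_i(t)-x_i(t^i_{n_i(t)})|\ge\Delta. \tag{5}$$

Lemma 1 below shows that all agents have the same mean inter-event time $\mu=\lim_k t_k^i/k$ under ETC. In both schemes, every agent resets and transmits once per packet number. The choice $T=\mu$ therefore equalizes the rates of both resets and transmissions. We denote the resulting ratio $J_{\rm ET}/J_{\rm TT}$ by $\rho_{\rm O}$ or $\rho_{\rm S}$, according to the input. Our bounds hold for every choice of leader.

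**Definition 1.** Let $B(i,s)=\{j:\tau(i,j)\le s\}$. Let $h$ be the smallest nonnegative number such that

$$|B(i,s)|\le\exp(h+h^2s/\Delta^2)\qquad\text{for all }i\in\mathcal V,\ s\ge0. \tag{6}$$

We call $e^h$ the *effective network size*.

We have $0<h\le\ln N$, and $h=\ln N$ without delays. Since (6) amounts to finitely many constraints, equality holds for some pair $(i,s)$.

## 4. Main results

### 4.1. Time-triggered control

We begin with the benchmark.

**Theorem 1.** *Under TTC with period $T$, every edge has cost $J_{ij}=T$ for input (O), and*

$$J_{ij}=T+|\tau(o,i)-\tau(o,j)|\le T+\tau_{ij}$$

*for input (S). The cost $J_{\rm TT}$ is the sum of these values over the undirected edges.*

**Proof.** Agent $i$ resets at the times $kT+\tau(o,i)$. Under (O), the states are independent and centered. Each variance equals the time since the last reset, which averages to $T/2$.

Under (S), we have $x_o=v_o$. For $i\ne o$, let $s_i(t)$ be the emission time of the last accepted packet. Then $x_i(t)$ is $v_o(s_i(t))$ plus the agent's own noise since its last reset, and $t-s_i(t)$ averages to $\tau(o,i)+T/2$. This gives the formula for edges at the leader. For other edges, $s_i-s_j$ has a constant sign, so $|s_i-s_j|$ averages to $|\tau(o,i)-\tau(o,j)|$. The two local noises add $T$. □

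### 4.2. Event-triggered control

By Brownian scaling, we may replace $(\Delta,\tau_{ij})$ with $(1,\tau_{ij}/\Delta^2)$. This divides times and costs by $\Delta^2$ and preserves $h$, $\rho_{\rm O}$ and $\rho_{\rm S}$. **We set $\Delta=1$ in all lemmas and proofs.** The following recursion takes the place of the renewal structure.

**Lemma 1.** *On an extension of the probability space, there are independent standard Brownian motions $W_k^i$, $k\ge0$, $i\in\mathcal V$, such that*

$$y_i(t):=x_i(t)-x_i(t_k^i)=W_k^i(t-t_k^i),\qquad t_k^i\le t<t_{k+1}^i.$$

*For both inputs, their exit times $\xi_k^i$ from $(-1,1)$ satisfy*

$$t_{k+1}^i=\min_{j\in\mathcal V}\big(t_k^j+\xi_k^j+\tau(i,j)\big). \tag{7}$$

*Moreover, $t_k^i/k$ converges almost surely and in $L^1$ to a constant $\mu\in(0,1]$ that does not depend on $i$.*

**Proof.** See Appendix A.

Thus, $t_k^i$ is a first-passage time with random weights $\xi_k^j$ and deterministic costs for changing agents. It is measurable with respect to $\mathcal F_k=\sigma(W_l^j:l<k,\ j\in\mathcal V)$. We will often use

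$$|t_k^i-t_k^j|\le\tau(i,j),\qquad I_k^i:=t_{k+1}^i-t_k^i\le\xi_k^i. \tag{8}$$

The minimizer $j$ in (7) is almost surely unique. It is the agent whose trigger causes reset $k+1$ of agent $i$. We label this trigger $(k,j)$ and call $k$ its *level*. Define *lineages* by

$$\Gamma_0^i=\emptyset,\qquad\Gamma_{k+1}^i=\Gamma_k^j\cup\{(k,j)\},\qquad\Gamma_i(t)=\Gamma^i_{n_i(t)}.$$

The lineage $\Gamma_i(t)$ has one trigger of each level below $n_i(t)$. A trigger $(l,j)\in\Gamma_i(t)$ took place at time

$$t_{l+1}^j\le t-\tau(i,j). \tag{9}$$

**Lemma 2.** *For $i\ne j$, we have*

$$\mathbb E[(x_i(t)-x_j(t))^2]=\mathbb E[y_i(t)^2]+\mathbb E[y_j(t)^2]+\begin{cases}0&\text{under (O)},\\ \mathbb E|\Gamma_i(t)\triangle\Gamma_j(t)|&\text{under (S)}.\end{cases}$$

**Proof.** Under (O), $x_i=y_i$. Under (S),

$$x_i(t)=y_i(t)+\sum_{(l,r)\in\Gamma_i(t)}W_l^r(\xi_l^r),$$

and each summand is $\pm1$. Common summands cancel in $x_i-x_j$. The remaining terms come from distinct Brownian motions, because the trigger $(n_i(t),i)$ has not occurred by time $t$, and likewise for $j$. Multiplying all $W_l^r$ by independent uniform signs preserves their joint law, the event times and the lineages. Averaging over these signs removes the mixed terms. □

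We need one convention on averages. In each proof, fix horizons $M\to\infty$ that realize the upper limit in (4), and let $K=\lfloor M/\mu\rfloor$. Pass to a subsequence along which the finitely many averages under consideration converge, possibly to infinity. Write

$$\langle\phi(t)\rangle=\lim\frac1M\int_0^M\mathbb E[\phi(t)]\,\mathrm dt,\qquad\langle Y_k\rangle=\lim\frac1K\sum_{k<K}\mathbb E[Y_k].$$

Lemma 1 gives $\mathbb E|t_K^i-M|=o(M)$. Therefore, for bounded $\phi$,

$$\langle I_k^i\rangle=\mu,\qquad\mu\,\langle\phi(t)\rangle=\Big\langle\int_{t_k^i}^{t_{k+1}^i}\phi(t)\,\mathrm dt\Big\rangle. \tag{10}$$

We can now determine the triggering rate.

**Theorem 2.** *For every connected graph and all constant symmetric delays,*

$$\frac{\Delta^2}{4\max\{h,3\}}\le\mu\le\Delta^2\min\Big\{1,\frac Ch\Big\}.$$

*In addition, $\mu\ge\Delta^2(1-C\sqrt h)$, and $\mu>\Delta^2/3$ if $h\le\ln2$.*

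**Proof.** Let $Z(\theta)=\max_i\sum_je^{-\theta\tau(i,j)}$ for $\theta>0$. Exponentiating (7) and bounding a maximum by a sum yields

$$\max_i\mathbb E[e^{-\theta t_k^i}]\le\big(Z(\theta)/\cosh\sqrt{2\theta}\big)^k.$$

By Jensen's inequality,

$$\mu\ge\frac{\ln\cosh\sqrt{2\theta}-\ln Z(\theta)}\theta. \tag{11}$$

If $a\ge h$ and $\theta>a^2$, then

$$Z(\theta)=\max_i\int_0^\infty\theta e^{-\theta s}|B(i,s)|\,\mathrm ds\le\frac{e^a}{1-a^2/\theta}.$$

Three choices give the lower bounds:

- For $a=\max\{h,3\}$ and $\theta=2a^2$, we get $\mu\ge1/(2a)-(\ln2)/a^2\ge1/(4a)$.
- For $a=\ln2$ and $\theta=9/2$, we get $\mu\ge(2.309-0.807)/4.5>1/3$.
- For $a=h\le1/2$ and $\theta=\sqrt h$, the inequality $\ln\cosh\sqrt{2\theta}\ge\theta-\theta^2/3$ gives $\mu\ge1-C\sqrt h$. This bound is trivial for $h>1/2$.

For the upper bound, choose $(i,s)$ with equality in (6). By (8), for every $m\ge1$,

$$t_{k+m}^i-t_k^i\le2s+\min_{j\in B(i,s)}\sum_{r=k}^{k+m-1}\xi_r^j.$$

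Thus (3) gives $\mu\le2s/m+C_0m/(h+h^2s)$. Taking $m=\lceil1+hs\rceil$ yields $\mu\le(2+2C_0)/h$. □

### 4.3. Reset to the origin

The next lemma states that no arrangement of agents and delays can make short inter-event times too regular.

**Lemma 3.** *There are universal $a_0,p>0$ such that, for every network, all $i,k$ and all $0<a\le a_0$,*

$$\mathbb P\big(|I_k^i-a|>a^2\ \text{ or }\ |I_{k+1}^i-a|>a^2\big)\ge p.$$

**Proof.** See Appendix B.

**Theorem 3.** *Consider input (O) on any connected graph with any constant symmetric delays.*

1. *We have $1/3\le\rho_{\rm O}\le\Delta^2/(3\mu)$. In particular, ETC outperforms TTC if $e^h\le2$, and $\rho_{\rm O}\to1/3$ uniformly as $h\to0$.*
2. *There is a universal $h_0$ such that $\rho_{\rm O}\ge1+c/h^2$ whenever $h\ge h_0$. In this case, TTC outperforms ETC.*

**Proof.** Write $I_k^i=\xi_k^i\wedge\sigma_k^i$, where

$$\sigma_k^i=\min_{j\ne i}\big(t_k^j+\xi_k^j+\tau(i,j)\big)-t_k^i>0$$

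is independent of $W_k^i$. Define

$$f(s)=\mathbb E\Big[\int_0^{\xi\wedge s}W(t)^2\,\mathrm dt\Big],\qquad g(s)=\mathbb E[\xi\wedge s].$$

Theorem 1, Lemma 2 and (10) give

$$\rho_{\rm O}=\sum_i\frac{d_i}{|\mathcal E|}\,\frac{2\langle f(\sigma_k^i)\rangle}{\mu^2},\qquad\langle g(\sigma_k^i)\rangle=\mu. \tag{12}$$

By Itô's formula, $6f(s)=\mathbb E[W(\xi\wedge s)^4]$ and $g(s)=\mathbb E[W(\xi\wedge s)^2]$. Hence $g^2\le6f\le g$. Jensen's inequality and Theorem 2 now prove the first statement.

For the second statement, Theorem 2 allows us to assume that $\mu$ is below any prescribed universal constant. Let $\psi(s)=f(s)-\mu g(s)+\mu^2/2$. Then

$$\psi'(s)=\mathbb E[W(s)^2\mathbb 1_{\xi>s}]-\mu\,\mathbb P(\xi>s).$$

The first term equals $g(s)-F(s)$, and $g(s)\ge s(1-F(s))$. By (1),

$$\psi'(s)\ge s-\mu-4e^{-1/(2s)},\qquad0<s\le1.$$

Fix $s_1\in(0,1]$ such that $4e^{-1/(2s)}\le s/4$ on $(0,s_1]$, and put $\epsilon=8\mu e^{-1/(4\mu)}$. We have $\psi'(s)\ge s/4$ on $[2\mu,s_1]$, and $\psi'(s)\ge-\mu\,\mathbb P(\xi>s)$ everywhere. Integration from $\psi(0)=\mu^2/2$ gives

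$$\psi(s)+\epsilon\ge\begin{cases}(s-\mu)^2/2,&s\le2\mu,\\ s^2/8,&2\mu\le s\le s_1,\\ s_1^2/8-\mu,&s\ge s_1.\end{cases}$$

For small $\mu$, it follows that

$$\psi(s)\ge\tfrac12\mu^4\,\mathbb 1_{|s-\mu|>\mu^2}-\epsilon\qquad\text{for all }s\ge0.$$

If $|I_k^i-\mu|>\mu^2$, then $|\sigma_k^i-\mu|>\mu^2$ or $\xi_k^i<\mu$. Lemma 3 with $a=\mu$ therefore yields

$$\big\langle\mathbb 1_{|\sigma_k^i-\mu|>\mu^2}\big\rangle\ge p/2-F(\mu)\ge p/4.$$

Consequently,

$$\langle f(\sigma_k^i)\rangle-\mu^2/2=\langle\psi(\sigma_k^i)\rangle\ge p\mu^4/8-\epsilon\ge p\mu^4/16.$$

By (12), $\rho_{\rm O}\ge1+p\mu^2/8$. Finally, $\mu\ge1/(4h)$ for $h\ge3$. □

Without delays, $h=\ln N$, and the second statement recovers [5, Theorem 2]. For uniform delays, the criterion takes a simple form.

**Corollary 1.** *Consider input (O) with uniform delay $\tau$ on a connected graph of maximum degree $d$. There are universal $N_0$ and $c>0$ such that*

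- *ETC outperforms TTC if $\tau\ge2.1\,\Delta^2\ln(d+1)$, for every $N$;*
- *TTC outperforms ETC if $\tau\le c\,\Delta^2\ln(d+1)$ and $N\ge N_0$.*

**Proof.** For $\tau>0$, we have $|B(i,s)|\le(d+1)^{s/\tau}$, and thus

$$h^2\le\ln(d+1)/\tau. \tag{13}$$

The first claim follows since $1/2.1<(\ln2)^2$.

Let $N_0=\lceil e^{2h_0}\rceil\le N$, and suppose that $h<h_0$. If $d+1\ge N_0$, apply (6) with $s=\tau$ at a node of degree $d$. This gives $\tau\ge\ln(d+1)/(2h_0^2)$. Otherwise, use $|B(i,N_0\tau)|\ge N_0$ to obtain

$$\tau\ge\frac1{h_0N_0}\ge\frac{\ln(d+1)}{h_0N_0\ln N_0}.$$

Both cases are excluded if $c$ is small enough. □

**Remark 1.** Delays help ETC here because they keep distant events from interrupting an agent. As $h\to0$, the rate and the cost per agent approach those of the single loop in [1].

### 4.4. Reset to the broadcast state

Under (S), competing floods carry different values. By Lemma 2, an edge pays for every trigger that belongs to only one of its two lineages. We show that these differences accumulate, first at high triggering rates and then in large networks.

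**Lemma 4.** *For a uniform delay $\tau\ge\ln(2d)$, we have $1-\mu\le C\ln(2d)/\tau$.*

**Proof.** See Appendix C.

**Theorem 4.** *Consider ETC with input (S) on any connected graph with uniform delay $\tau\ge C\Delta^2\ln(2d)$. Then, for every edge,*

$$J_{ij}\ge\frac{c\,\tau^2}{\Delta^2(\ln 2d)^2},\qquad\text{and moreover}\qquad\rho_{\rm S}\ge\frac{c\,\tau}{\Delta^2(\ln 2d)^2}.$$

**Proof.** Let $\theta=\ln(2d)/\tau$. By Lemma 4, we may assume $\mu\ge1/2$. Call a reset *forced* if it is caused by a received packet. The time saved, $G_k^i=\xi_k^i-I_k^i\ge0$, satisfies $\langle G_k^i\rangle=1-\mu\le C\theta$.

Suppose that reset $k$ of agent $i$ is forced by its neighbor $j$, so that $t_k^i=t_k^j+\tau$. By (8), $t_{k+m}^i\le t_k^i+\sum_{r=k}^{k+m-1}\xi_r^j$. Hence

$$\sum_{r=k}^{k+m-1}G_r^i\ge\Big(\sum_{r=k}^{k+m-1}(\xi_r^i-\xi_r^j)\Big)_+.$$

Given $\mathcal F_k$, the right-hand side has mean at least $c\sqrt m$, by the central limit theorem. We apply this at the first forced reset among $l+1,\dots,l+m$ and obtain

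$$c\sqrt m\ \mathbb P(\text{one of these resets is forced})\le\sum_{r=l}^{l+2m-1}\mathbb E[G_r^i].$$

Let $A_k^i\in\mathcal F_k$ be the event that $k<m$ or that one of the resets $k-m+1,\dots,k$ of agent $i$ is forced. Averaging over $l$ gives $\langle\mathbb 1_{A_k^i}\rangle\le C\theta\sqrt m$. Since $I_k^i\le\xi_k^i$ and $\xi_k^i$ is independent of $\mathcal F_k$, (10) implies

$$\big\langle\mathbb 1_{A^i_{n_i(t)}}\big\rangle\le2C\theta\sqrt m.$$

For small $\theta$, we can choose an integer $m\ge c/\theta^2$ for which this is at most $1/4$.

Consider an edge $(i,j)$. With time-averaged probability at least $1/2$, both agents have triggered their last $m$ resets themselves. In that case, assume without loss of generality that $n_i(t)\ge n_j(t)$. At levels $n_i(t)-m$ and above, $\Gamma_i(t)$ contains $m$ triggers of agent $i$, while $\Gamma_j(t)$ can contain only triggers of agent $j$. Lemma 2 therefore gives $\langle(x_i-x_j)^2\rangle\ge m/2$. The TTC edge cost is at most $1+\tau\le2\tau$, which proves the bound on the ratio. □

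**Remark 2.** Fix the graph and any $\tau>0$. As $\Delta\to0$, the triggering rate is asymptotic to $\Delta^{-2}$. The ETC cost thus grows at least linearly with the rate, whereas the TTC cost decreases to a finite limit.

We now fix $\Delta$ and let the network grow. Let $R_i(t,u)$ be the number of triggers in $\Gamma_i(t)$ that took place in $(t-u,t]$.

**Lemma 5.** *For a uniform delay $\tau>0$, there is a $u_0$, depending only on $d$ and $\tau$, such that $\langle R_i(t,u)\rangle\ge u/(4u_0)$ for all $i$ and all $u\ge u_0$.*

**Proof.** See Appendix D.

**Theorem 5.** *Consider ETC with input (S) and any uniform delay $\tau>0$. There are $\gamma>0$ and $\ell_0$, depending only on $d$ and $\tau/\Delta^2$, with the following properties.*

1. *Every shortest path $i_0,\dots,i_\ell$ with $\ell\ge\ell_0$ satisfies*
$$\frac1\ell\sum_{q=1}^\ell J_{i_{q-1}i_q}\ge\gamma\,\Delta^2\ln\ell.$$
2. *If $\mathcal G$ is vertex-transitive and $\operatorname{diam}\mathcal G\ge\ell_0$, then $\rho_{\rm S}\ge\gamma\ln\operatorname{diam}\mathcal G$.*

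**Proof.** Choose $n$ with $2^n\le\ell<2^{n+1}$. For $0<q<2^n$, let $r(q)$ be the largest power of two dividing $q$, and set $r(0)=2^n$. Distinct indices satisfy $|q-q'|\ge\min\{r(q),r(q')\}$.

For $q>0$, let $A_q$ be the set of triggers in $\Gamma_{i_q}(t)$ that took place after $t-\tau r(q)/2$. Suppose that one of them also belongs to $\Gamma_{i_{q'}}(t)$. By (9), its agent is fewer than $r(q)/2$ hops from both $i_q$ and $i_{q'}$. Since the path is shortest, $|q-q'|<r(q)$. This is impossible if $q'\ne q$ and $r(q')\ge r(q)$.

The sets $A_q$ are therefore pairwise disjoint, and disjoint from $\Gamma_{i_0}(t)$. Each of their elements lies in the symmetric difference of the lineages at some edge of the path. Thus,

$$\sum_{q=1}^\ell|\Gamma_{i_{q-1}}(t)\triangle\Gamma_{i_q}(t)|\ge\sum_{q=1}^{2^n-1}R_{i_q}\big(t,\tau r(q)/2\big).$$

For $0\le s<n$, there are $2^{n-s-1}$ indices with $r(q)=2^s$. If $\tau2^{s-1}\ge u_0$, Lemma 5 shows that together they contribute at least $2^n\tau/(16u_0)$ on average. The number of scales $s$ that fail this condition is bounded in terms of $d$ and $\tau$. Summing over $s$ and applying Lemma 2 proves the first statement, with the averages $\langle(x_i-x_j)^2\rangle\le J_{ij}$ in place of the edge costs.

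In particular, some edge has an average of at least $\gamma\ln\operatorname{diam}\mathcal G$. These averages are invariant under graph automorphisms. In a vertex-transitive graph, the orbit of an edge covers all nodes, so it contains at least a fraction $1/d$ of the edges. Each TTC edge cost is at most $1+\tau$. Dividing $\gamma$ by $d(1+\tau)$ proves the second statement. □

Since $N\le(d+1)^{\operatorname{diam}\mathcal G}$, the worst-edge ETC cost diverges along every sequence of connected graphs with bounded degree and $N\to\infty$. The TTC edge costs stay at most $\Delta^2+\tau$. Our last theorem shows that the loss can be much larger than logarithmic.

**Theorem 6.** *Fix $\tau,\Delta>0$. Take a path of $\ell$ links with delay $\tau$, and attach $2\ell-1$ leaves to each of its ends by delay-free links. For all sufficiently large $\ell$, this tree with $N=5\ell-1$ agents satisfies*

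$$\rho_{\rm S}\ge\frac{cN}{1+\tau/\Delta^2}.$$

**Proof.** See Appendix E.

The reason is that the timing offset between the two clusters moves like a random walk. It needs at least of order $\ell^2$ events to cover the delay of the line. Meanwhile, the clusters ignore each other and their states drift apart.

## 5. Examples

Let $\Delta=1$ and consider a uniform delay $0<\tau\le1/2$. Definition 1 and Theorem 2 give the following orders, with constants depending only on the graph family.

| Topology | Order of $h$ and of the rate $1/\mu$ |
|---|---|
| Ring, or torus of fixed dimension | $\min\{\ln N,\ \ln(1/\tau)\}$ |
| Bounded degree and diameter $O(\ln N)$, e.g., expanders | $\min\{\ln N,\ \tau^{-1/2}\}$ |
| Complete graph | $\min\{\ln N,\ \sqrt{(\ln N)/\tau}\}$ |

On a torus of dimension $q$, a ball of $r$ hops has at most $(2r+1)^q\le\tau^{-q}e^{2q\tau r}$ nodes, and $r=\lceil\tau^{-1/2}\rceil$ gives the matching lower bound. The second row follows from (13) and from (6) for a ball covering the graph. On the complete graph, $h+h^2\tau=\ln N$. Under (O), TTC therefore still wins on large complete graphs for every fixed delay.

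On a ring, $Z(\theta)\le\coth(\theta\tau/2)$. For $\tau\ge0.15$, inequality (11) with $\theta=8$ gives $\mu\ge(3.307-0.622)/8>1/3$. With such a delay, ETC beats TTC on rings of every size under (O), while $\rho_{\rm S}$ grows at least like $\ln N$. The two inputs generate exactly the same event times.

## 6. Conclusion

We compared level-triggered and periodic consensus under flooding with sequence numbers and constant symmetric link delays. An effective network size determines the triggering rate up to universal constants. For resets to the origin, it also determines the better scheme outside a fixed window. For resets to the broadcast state, arbitrarily small positive delays can make the loss of ETC unbounded. The choice of consensus point, which has no effect without delays, thus becomes a central design decision.

We have not determined the better scheme for $\ln2<h<h_0$, and we do not claim that the lower bounds on $\rho_{\rm S}$ are sharp. The results also concern one rule for resolving competing floods. Rules based on averaging or on priorities are a natural subject for further work.

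## Appendix A. Proof of Lemma 1

By induction on $k$, all $t_k^i$ are finite stopping times of the noise filtration. The continuous martingales $v_i(t\wedge t_{k+1}^i)-v_i(t\wedge t_k^i)$ are pairwise orthogonal. Knight's theorem [15, Theorems V.1.9 and V.1.10] states that such martingales become independent Brownian motions when each is time-changed by its quadratic variation and continued by an independent Brownian motion. Applying it to all finite subfamilies gives the $W_k^i$.

By (5), $t_{k+1}^j\le t_k^j+\xi_k^j$, with equality if $j$ triggers. Forwarding ensures $t_{k+1}^i\le t_{k+1}^j+\tau(i,j)$. This proves (8) and one inequality in (7). Conversely, reset $k+1$ of agent $i$ can be traced through accepted packets to a triggering agent $j$, possibly $i$ itself. The total delay on this route is at least $\tau(i,j)$, which proves the other inequality.

Fix an agent $o$. For $l<k$, let

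$$P_{l,k}=\min_{j_l,\dots,j_{k-1}}\Big(\tau(o,j_l)+\sum_{r=l}^{k-1}\big(\xi_r^{j_r}+\tau(j_r,j_{r+1})\big)\Big),\qquad j_k=o.$$

This array is nonnegative, integrable, subadditive, stationary and ergodic. By Kingman's theorem [16], $P_{0,k}/k$ converges almost surely and in $L^1$ to a constant $\mu$. Iterating (7) gives $|t_k^i-P_{0,k}|\le2\max_{j,j'}\tau(j,j')$. Finally, $\beta_N\le\mu\le1$, so the events do not accumulate. □

## Appendix B. Proof of Lemma 3

Condition on $\mathcal F_k$ and put $b_j=t_k^j+\tau(i,j)-t_k^i\ge0$. Then $I_k^i=\min_j(b_j+\xi_k^j)$. Let $U=\{j:b_j<a+a^2\}$ and $A=16C_0$. Throughout, $a$ is below a sufficiently small universal constant.

*Case $|U|\ge e^{A/a}$.* By (8),

$$I_k^i+I_{k+1}^i\le a+a^2+\min_{j\in U}(\xi_k^j+\xi_{k+1}^j).$$

By (3), the minimum has mean at most $a/4$, so it is at most $a/2$ with probability at least $1/2$. Then the left-hand side is less than $2(a-a^2)$, and one of the two intervals is shorter than $a-a^2$.

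*Case $|U|<e^{A/a}$.* Let $H(s)=-\ln(1-F(s))$, which vanishes for $s\le0$. On $(0,1]$, it satisfies (1) with different constants. For $s\le a+a^2$,

$$\mathbb P(I_k^i>s\mid\mathcal F_k)=e^{-\Lambda(s)},\qquad\Lambda(s)=\sum_{j\in U}H(s-b_j).$$

Put $s_0=a/(8A)\ge2a^2$. For $s_0\le s\le a$, we have

$$H(s+2a^2)\le Ce^{a^2/s^2}H(s)\le C_1H(s),\qquad C_1=Ce^{64A^2}.$$

For $s<s_0$, we have $H(s+2a^2)\le H(2s_0)\le Ce^{-2A/a}$. We apply these bounds with $s=a-a^2-b_j$ and sum over $U$. With $\Lambda_\pm=\Lambda(a\pm a^2)$, this gives

$$\Lambda_+\le C_1\Lambda_-+Ce^{-A/a}\le C_1\Lambda_-+1.$$

Distinguishing $\Lambda_-\ge1$ from $\Lambda_-<1$, we conclude that

$$\mathbb P(|I_k^i-a|>a^2\mid\mathcal F_k)=1-e^{-\Lambda_-}+e^{-\Lambda_+}\ge\min\{1-e^{-1},e^{-C_1-1}\}.\qquad\square$$

## Appendix C. Proof of Lemma 4

Let $\theta=\ln(2d)/\tau\le1$. For $w\in[0,\infty)^N$, define

$$\Psi(w)=\sum_i\Big(w_i-\frac1{2d}\sum_{j\in\mathcal N_i}w_j\Big)_+^2.$$

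The adjacency matrix has Euclidean operator norm at most $d$. Hence $\|w\|\le\sqrt{\Psi(w)}+\|w\|/2$, that is, $\|w\|^2\le4\Psi(w)$.

Set $w_i(k)=e^{-\theta t_k^i}$ and $\tilde w_i=w_i(k)e^{-\theta\xi_k^i}\le w_i(k+1)$. We claim that $\Psi(w(k+1))\le\Psi(\tilde w)$ term by term. If reset $k+1$ of agent $i$ is caused by a packet from its neighbor $j$, then $w_i(k+1)=w_j(k+1)/(2d)$, and the $i$th term vanishes. Otherwise, $w_i(k+1)=\tilde w_i$, and the larger values at the neighbors can only decrease this term.

Write $e^{-\theta\xi_k^j}=\lambda Y_j$ with $\lambda=1/\cosh\sqrt{2\theta}$. The $Y_j$ are independent, with mean one and variance at most $C\theta^2$. For a centered random variable $X$ and $z\in\mathbb R$, we have $\mathbb E[(z+X)_+^2]\le z_+^2+\mathbb E[X^2]$. Applying this to each term yields

$$\mathbb E[\Psi(w(k+1))\mid\mathcal F_k]\le\lambda^2\Big(\Psi(w(k))+C\theta^2\big(1+\tfrac1{4d}\big)\|w(k)\|^2\Big)\le\lambda^2(1+5C\theta^2)\,\Psi(w(k)).$$

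Since $e^{-2\theta t_k^i}\le4\Psi(w(k))$, iteration and Jensen's inequality give

$$2\theta\mu\ge2\ln\cosh\sqrt{2\theta}-5C\theta^2\ge2\theta-(\tfrac23+5C)\theta^2.\qquad\square$$

## Appendix D. Proof of Lemma 5

By Theorem 2 and (13), $\mu\ge\mu_*$ for some $\mu_*>0$ depending only on $d$ and $\tau$. Choose an integer $b$ with $\beta_b\le\mu_*/4$, and set $u_0=b\tau+2/\mu_*$. By monotonicity in $u$, it suffices to prove $\langle R_i(t,mu_0)\rangle\ge m/2$ for integers $m\ge1$.

For $l\ge0$, let $\mathcal T_l$ be the set of times $t$ such that $l<n_i(t)\le l+m$ and the level-$l$ trigger $(l,j)\in\Gamma_i(t)$ took place no later than $t-mu_0$. All these times satisfy $t<t_{l+m+1}^i$. We split $\mathcal T_l$ according to the position of $j$.

*Agent $j$ is at least $bm$ hops from $i$.* By (9),

$$t\ge\alpha:=\min\{t_{l+1}^{j'}+\tau(i,j'):\ \tau(i,j')\ge bm\tau\}.$$

Choose a minimizer and a shortest path from it to $i$, both $\mathcal F_{l+1}$-measurably. Divide the first $bm$ nodes of this path into $m$ consecutive groups of size $b$. In group $r$, let $z_r$ be the node with the smallest exit time of level $l+r$. Applying (8) successively along $z_1,\dots,z_m,i$ gives

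$$t_{l+m+1}^i\le\alpha+\sum_{r=1}^m\xi_{l+r}^{z_r},$$

because the delays add up to that of the path. This part of $\mathcal T_l$ therefore has expected length at most $m\beta_b\le m\mu_*/4$.

*Agent $j$ is fewer than $bm$ hops from $i$.* Now $t-mu_0\ge t_{l+1}^j\ge t_{l+1}^i-bm\tau$. With $S=\sum_{r=1}^m\xi_{l+r}^i$, we obtain

$$2m/\mu_*\le t-t_{l+1}^i<S.$$

Since $(S-z)_+\le S^2/(4z)$ and $\mathbb E[S^2]\le5m^2/3$, this part also has expected length at most $m\mu_*/4$.

For $t\ge t_m^i$, the bounded quantity $\phi(t)=(m-R_i(t,mu_0))_+$ is at most the number of $l$ with $t\in\mathcal T_l$. Thus,

$$\mathbb E\Big[\int_0^{t_K^i}\phi(t)\,\mathrm dt\Big]\le m^2+Km\mu_*/2.$$

By (10), $\langle\phi(t)\rangle\le m/2$, which proves the claim. □

## Appendix E. Proof of Theorem 6

Number the path $0,\dots,\ell$. Each end forms a cluster of $2\ell$ agents with its leaves. Agents in one cluster have the same reset times and lineages. Let $\eta_k$, $\eta_k'$ and $\zeta_k$ be the minima of $\xi_k^j$ over the left cluster, the right cluster and the $\ell-1$ interior nodes of the path, respectively. Put

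$$X_k=t_k^0-t_k^\ell\in[-\tau\ell,\tau\ell].$$

Call reset $k$ of a cluster *external* if the trigger that causes it lies outside this cluster. We have $I_k^0\le\eta_k$, with equality unless reset $k+1$ is external, and similarly on the right. In particular, $\mu\le\beta_{2\ell}$. All estimates below are for fixed $\tau$ and large $\ell$.

*Step 1: The interior nodes rarely outrun a cluster.* Let $\theta=3(\ln\ell)/\tau$. By (2),

$$\mathbb E[\eta_k-\zeta_k]\sim-\frac{\ln2}{2(\ln\ell)^2},\qquad\mathbb E[(\eta_k-\zeta_k)^2]=O((\ln\ell)^{-4}).$$

On $\{\eta_k\le1/\ln\ell\}$, we have $e^{\theta\eta_k}\le e^{3/\tau}$. By (1), the complement has probability at most $\exp(-\ell^{1/3})$. Moreover, $\mathbb P(\eta_k>s)\le e^{-c\ell s}$ for $s\ge1$, so $\mathbb E[(\eta_k-\zeta_k)^4e^{2\theta\eta_k}]$ grows at most polynomially in $\ell$. The Cauchy–Schwarz inequality gives

$$\mathbb E[(\eta_k-\zeta_k)^2e^{\theta\eta_k}]=O((\ln\ell)^{-4}).$$

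Using $e^z\le1+z+z^2e^{z_+}$, we conclude that $\mathbb E[e^{\theta(\eta_k-\zeta_k)}]\le1$.

Let $B_k$ be the event that $\sum_{r=l}^{k-1}(\eta_r-\zeta_r)\ge\tau$ or $\sum_{r=l}^{k-1}(\eta_r'-\zeta_r)\ge\tau$ for some $l<k$. We read these sums backward from $k-1$ and apply the maximal inequality for nonnegative supermartingales. This yields $\mathbb P(B_k)\le2e^{-\theta\tau}=2\ell^{-3}$.

*Step 2: External resets require an extreme offset.* Suppose that $B_k$ does not occur and that reset $k$ on the left is external. Let $l\le k$ be minimal such that the triggers of levels $l,\dots,k-1$ in $\Gamma_k^0$ all belong to interior nodes. If $l=0$, or if the trigger of level $l-1$ belongs to the left cluster, then $l<k$ and

$$t_k^0\ge t_l^0+\tau+\sum_{r=l}^{k-1}\zeta_r>t_l^0+\sum_{r=l}^{k-1}\eta_r\ge t_k^0.$$

This is impossible, so that trigger belongs to the right cluster. Consequently,

$$t_k^0\ge t_l^\ell+\tau\ell+\sum_{r=l}^{k-1}\zeta_r\ge t_k^\ell+\tau(\ell-1).$$

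Thus, outside $B_k$, an external reset on the left implies $X_k\ge\tau(\ell-1)$. By symmetry, one on the right implies $X_k\le-\tau(\ell-1)$.

*Step 3: Long periods without external resets.* Let $m=\ell^2$ and consider the $3m$ resets after some index $k_0$. Condition on $\mathcal F_{k_0}$. Suppose that $X_{k_0}\ge0$, and define $S_r=\sum_{s=0}^{r-1}(\eta_{k_0+s}-\eta'_{k_0+s})$. Consider the conditions

$$\max_{r\le3m}|S_r|<\frac{\tau(\ell-1)}2,\qquad\max_{m\le r\le3m}S_r<-\tau,\qquad\sum_{s=2m}^{3m-1}\eta_{k_0+s}\ge\frac{m\beta_{2\ell}}2+\tau\ell. \tag{14}$$

By (2), the variance $V$ of $S_m$ is of order $\ell^2/(\ln\ell)^4$. The first and third conditions therefore hold with probability tending to one, by the inequalities of Kolmogorov and Chebyshev. The increments have bounded third moments and $m/V^{3/2}\to0$. Lyapunov's central limit theorem thus gives $\mathbb P(S_m\le-3\sqrt V)\ge c$. By Kolmogorov's inequality, the next $2m$ partial sums stay within $2\sqrt V$ of $S_m$ with probability at least $1/2$. Hence (14) has probability at least a universal positive constant.

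Assume that (14) holds and that no $B_k$ occurs for $k_0<k\le k_0+3m$. For such a $k$, let $k_1$ be the last external reset on the left in $(k_0,k]$, or $k_1=k_0$ if there is none. Then $X_{k_1}\ge0$, and

$$X_k\ge X_{k_1}+S_{k-k_0}-S_{k_1-k_0}>-\tau(\ell-1).$$

By Step 2, there is no external reset on the right in this block. It follows that

$$X_k\le X_{k_0}+S_{k-k_0}<\tau(\ell-1),\qquad k_0+m\le k\le k_0+3m.$$

So neither cluster has an external reset in this range. If $X_{k_0}<0$, the same conclusion follows with $-S_r$ in place of $S_r$. The events $B_k$ in the block have total probability at most $6/\ell$. Therefore, this conclusion and the third condition in (14) hold together with probability at least a universal $p_1>0$.

*Step 4: The cost.* On this event, consider the times

$$t^0_{k_0+2m}\le t<t^0_{k_0+3m}-\tau\ell.$$

They form an interval of length at least $m\beta_{2\ell}/2$, in which both counters are below $k_0+3m$. At the levels $k_0+m,\dots,k_0+2m-1$, the lineage $\Gamma_0(t)$ contains $m$ triggers of the left cluster, whereas $\Gamma_\ell(t)$ can contain only triggers of the right cluster.

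We sum over consecutive blocks and apply (10) to $\min\{m,|\Gamma_0(t)\triangle\Gamma_\ell(t)|\}$. This gives

$$\big\langle|\Gamma_0(t)\triangle\Gamma_\ell(t)|\big\rangle\ge\frac{p_1m^2\beta_{2\ell}/2}{3m\mu}\ge\frac{p_1\ell^2}6.$$

Lemma 2 and the triangle inequality for symmetric differences along the path yield $J_{\rm ET}\ge p_1\ell^2/6$. By Theorem 1, $J_{\rm TT}\le(N-1)(1+\tau)$, and the claim follows. □
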